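# Dynamic Learning Rate Selection Gains at Most Two Effective Dimensions over Robbins–Monro

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much stochastic gradient descent can gain by choosing its learning rate while it runs. We prove an almost sure lower bound on the cumulative excess risk of dynamic rules, including rules that split the trajectory into threads and rules that know the minimizer. The bound holds on each individual problem, convex or not. It has the same form as the risk of the tuned Robbins–Monro schedule $\gamma/t$, with the effective dimension of the noise reduced by two, and the number two cannot be improved. For high-dimensional problems with bounded conditioning and no isolated flat direction, tuned Robbins–Monro is therefore optimal among all these rules up to a factor $1+o(1)$. Among predetermined schedules it is exactly optimal in every dimension. We also give a splitting diagnostic that reaches this constant without tuning, and we find the optimal rate of dynamic rules for power-law spectra.

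## 1 Introduction

Stochastic gradient descent (SGD) searches for a minimizer $\theta^*\in\mathbb R^d$ of a risk $F(\theta)=\mathbb E f(\theta,Z)$ through the recursion
$$\theta_{t+1}=\theta_t-\eta_t\, g(\theta_t,Z_{t+1}),\qquad t\ge1,$$
where the $Z_t$ are independent copies of $Z$ and $\mathbb E g(\theta,Z)=\nabla F(\theta)$. The oldest choice of learning rate is $\eta_t=\gamma/t$ (Robbins and Monro, 1951). Since Kesten (1958), many authors have proposed to read $\eta_t$ off the trajectory instead. SplitSGD (Sordello et al., 2019), for example, periodically runs two threads and lowers the learning rate when their gradients stop agreeing. Its guiding principle is that the best learning rate follows the current ratio of signal to noise.

Such a rule might save the work of tuning. By reacting to the run, it might also do better than any schedule fixed in advance. In this paper we study both possibilities by asking what the best conceivable rule achieves.

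Since these rules are not told when training will end, we judge them on all their iterates, through
$$R_T=\sum_{t=1}^T\big(F(\theta_t)-F(\theta^*)\big).$$
An excess risk of $C/t$ corresponds to $R_T\sim C\log T$. Let $H$ be the Hessian and $\Sigma$ the covariance of the gradient noise at $\theta^*$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and $v_1,\dots,v_d$ the diagonal entries of $\Sigma$ in a corresponding orthonormal eigenbasis. The classical constant of the schedule $\gamma/t$ and its tuned value are
$$J(\gamma)=\sum_{i=1}^d\frac{\gamma^2\lambda_iv_i}{2(2\gamma\lambda_i-1)},\qquad C^*=J(\gamma^*)=\min_{\gamma>1/(2\lambda_1)}J(\gamma).\tag{1}$$
The minimizer $\gamma^*$ is unique, since $J$ is strictly convex. Our results are as follows.

- **A lower bound for dynamic rules (Theorem 3).** Almost surely, $\liminf R_T/\log T$ is at least the value that $C^*$ takes when the effective dimension of the noise is reduced by two at every time scale. In particular, it is at least the value of $C^*$ with a few of the flattest directions deleted. For Gaussian noise this covers every convergent single-thread rule. For general noise it holds under conditions of Robbins–Monro type.
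- **Sharpness (Proposition 8).** On an isotropic problem the best rule improves on $C^*$ by exactly the factor $1-2/d$.
- **Attainment without tuning (Theorem 7).** A splitting diagnostic reaches $C^*$ with no knowledge of the problem.
- **Power-law spectra (Theorem 9).** In an infinite-dimensional model, no dynamic rule improves the order of $R_T$ attained by polynomial decay.

In high dimension, then, a diagnostic can replace tuning but can do little more. Moreover, $C^*$ can exceed the constant of iterate averaging by a factor of the order of the condition number, and dynamic rules do not close this gap (Section 4.2).

### 1.1 Related work

Diagnostics for lowering the learning rate were developed by Kesten (1958), Pflug (1990), Delyon and Juditsky (1993), Chee and Toulis (2018), Sordello et al. (2019), Pesme et al. (2020) and Li and Xie (2024). Each of these papers studies particular rules. The criterion $R_T/\log T$ goes back to Lai and Robbins (1979), who attained $C^*$ adaptively for $d=1$. Wei (1987) treated higher dimensions with matrix gains. The behavior of $\gamma/t$ itself is classical (Chung, 1954; Pelletier, 1998).

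The closest lower bounds concern predetermined schedules. Ge et al. (2019) construct a least squares problem with condition number $\kappa$ on which the last iterate misses the minimax rate by a factor of order $\kappa/\log\kappa$ infinitely often. We obtain the exact constant on each problem, and we allow feedback. Li et al. (2026) optimize fixed-horizon schedules for power-law spectra through a forgetting kernel like the $K$ below. They also prove a rate barrier for nonincreasing horizon-free profiles, whose exponent we recover for dynamic rules. Kornowski and Shamir (2026) give worst-case bounds for horizon-free schedules on nonsmooth problems.

Li, Tai and E (2017) view learning rate selection as a control problem. Collins-Woodfin et al. (2024) show that a class of regular adaptive rules becomes deterministic over $O(d)$ iterations as $d\to\infty$. This suggests that feedback has little value in high dimension. Our bound holds at fixed $d$, needs no regularity in how the rule uses the past, and identifies the optimum.

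The comparison of a trace with twice a largest eigenvalue is known from the transience of controlled random walks (Peres, Popov and Sousi, 2013), and Lemma 11 uses the standard Lyapunov function of that subject. The new ingredient is the potential of Lemma 4, which converts this comparison into a sharp constant.

## 2 Dynamic rules and the SplitRM algorithm

We first define the class of rules covered by the lower bound, and then present one member of it.

### 2.1 Dynamic Rules

Let $(\mathcal F_t)$ be a filtration such that $Z_t$ is $\mathcal F_t$-measurable and $Z_{t+1}$ is independent of $\mathcal F_t$. The starting point $\theta_1$ is fixed.

**Definition 1.** A *dynamic rule* chooses $\mathcal F_t$-measurable learning rates $\eta_t\ge0$ and evaluation points $\tilde\theta_t$, and sets
$$\theta_{t+1}=\theta_t-\eta_t\,g(\tilde\theta_t,Z_{t+1}).\tag{2}$$
It is *single-thread* if $\tilde\theta_t=\theta_t$, and *predetermined* if in addition the $\eta_t$ are deterministic. A run is *admissible* if, for some $\alpha>1/2$ (some $\alpha>2/3$ when $d=3$),
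$$\theta_t\to\theta^*,\qquad\sum_t\eta_t=\infty,\qquad\eta_t+\|\tilde\theta_t-\theta_t\|=O(t^{-\alpha}).$$

A rule may use the whole past, validation data, randomization, and exact knowledge of $F$ and $\theta^*$. It may pause or raise the learning rate. It may not look at $Z_{t+1}$ before choosing $\eta_t$.

The points $\tilde\theta_t$ accommodate threads and momentum. During a SplitSGD diagnostic, take $\theta_t$ to be the midpoint of the threads, $\tilde\theta_t$ the thread being updated, and $\eta_t$ half its learning rate. For momentum with a fixed parameter $\beta<1$ and velocity $\Delta_t=\beta\Delta_{t-1}-\eta_tg(\tilde\theta_t,Z_{t+1})$, the sequence $\theta_t=\tilde\theta_t+\beta\Delta_{t-1}/(1-\beta)$ satisfies (2) with rate $\eta_t/(1-\beta)$. Under Assumption 3.2 below, the gradients along a convergent run are $O(t^c)$ for every $c>0$. In both cases the condition on $\tilde\theta_t$ therefore follows from the one on $\eta_t$.

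### 2.2 Tuning via Splitting

Put $N(a)=\operatorname{Tr}(\Sigma e^{-2aH})$. Direct integration gives
$$J(\gamma)=\frac14\Big(\gamma N(0)+\int_0^\infty N(a)e^{a/\gamma}\,da\Big).\tag{3}$$
The function $N$ can be measured by splitting. If two threads start one noise vector apart, their mean squared distance is about $N(a)$ once each has accumulated a total learning rate $a$. Li and Xie (2024) also monitor the distance between two threads, for a different purpose.

> **Algorithm 1: Diagnostic$(\theta,n)$**
>
> 1. Set $b=1+(\log n)^{1/3}$ and $h=n^{-4}$.
> 2. For $i=1,\dots,n^2$, with fresh independent data throughout:
>    - set $\xi_i=(g(\theta,Z)-g(\theta,Z'))/\sqrt2$;
>    - run two SGD threads from $\theta\pm\xi_i/n$ with learning rate $h$;
>    - for $a\in[0,b]$, let $D_i(a)$ be $n/2$ times their difference after $\lfloor a/h\rfloor$ steps.
> 3. Set $\hat N(a)=n^{-2}\sum_i\|D_i(a)\|^2$.
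> 4. Return a minimizer over $\gamma\in[1/b,b]$ of $\hat J(\gamma)=\frac14\big(\gamma\hat N(0)+\int_0^b\hat N(a)e^{a/\gamma}da\big)$.

### 2.3 The Algorithm

> **Algorithm 2: SplitRM$(\theta_1)$**
>
> For $j=1,2,\dots$, set $\gamma_j=\text{Diagnostic}(\theta_{2^{j-1}},j^2)$ and run SGD with $\eta_t=\gamma_j/t$ for $2^{j-1}\le t<2^j$.

The diagnostic threads are discarded. Up to time $T$ they use a number of gradients polynomial in $\log T$, and no matrix is formed. The exponents are chosen to keep the proof short and are not optimized for practice.

## 3 Theoretical Guarantees for Learning Rate Selection

Our two assumptions are local, so $F$ need not be convex.

**Assumption 3.1.** $F$ is twice continuously differentiable near $\theta^*$, with $\nabla F(\theta^*)=0$ and $H=\nabla^2F(\theta^*)\succ0$.

**Assumption 3.2.** The covariance $\Sigma(\theta)$ of the error $g(\theta,Z)-\nabla F(\theta)$ is continuous at $\theta^*$, and $\Sigma=\Sigma(\theta^*)\succ0$. On some neighborhood of $\theta^*$, each moment of the error is bounded uniformly in $\theta$.

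We begin with the benchmark. This result is essentially classical, and we prove it for completeness.

**Proposition 2.** *Let Assumptions 3.1 and 3.2 hold and $\gamma>1/(2\lambda_1)$. For a single-thread rule, almost surely on the event $\{\theta_t\to\theta^*,\ t\eta_t\to\gamma\}$, we have $\limsup R_T/\log T\le J(\gamma)$. The proof is in Appendix C.*

To state the lower bound, define
$$M(a)=\tfrac12H^{1/2}e^{-aH}\Sigma e^{-aH}H^{1/2},\qquad K(a)=\operatorname{Tr}M(a),\qquad m(a)=\|M(a)\|,$$
where $\|\cdot\|$ is the operator norm. Thus $K(a)$ is the risk left by one noise vector after a further total learning rate $a$. The ratio $K(a)/m(a)$ is the effective dimension of what is left. For a function $k\ge0$, put
$$\mathcal C(k)=\inf_{\gamma>0}\ \gamma\int_0^\infty k(a)e^{a/\gamma}\,da.$$
Since $K(a)=\frac12\sum_i\lambda_iv_ie^{-2\lambda_ia}$, we have $C^*=\mathcal C(K)$. Let $K_n$ be the same sum restricted to $i>n$. Then $C_n^*=\mathcal C(K_n)$ is the tuned constant with the $n$ flattest directions deleted.

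**Theorem 3.** *Let Assumptions 3.1 and 3.2 hold. For every dynamic rule, the following bounds on $\underline R=\liminf_{T\to\infty}R_T/\log T$ hold almost surely on the event that the run is admissible.*

1. *If $K>2m$ on $[0,b]$, then $\underline R\ge\mathcal C\big((K-2m)\mathbf 1_{[0,b]}\big)$.*
2. *If $\rho=\inf_{a\ge0}K(a)/m(a)>2$, then $\underline R\ge(1-2/\rho)\,C^*$.*
3. *If $n<d$ and $\sum_{i\le n}\lambda_iv_i\ge2\|H^{1/2}\Sigma H^{1/2}\|$, then $\underline R\ge C_n^*$.*

*If the errors are $N(0,\Sigma)$ at every $\theta$, the rule is single-thread and $\theta_1\neq\theta^*$, then the bounds hold almost surely on the event $\{\theta_t\to\theta^*\}$, with no further condition on the learning rates. The proof is in Appendix B.*

Part 2 requires $\lambda_1$ to be a repeated eigenvalue, while parts 1 and 3 also apply to simple spectra.

The theorem rests on one deterministic inequality. Write $x=\theta-\theta^*$ and
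$$\ell(x)=\tfrac12x^THx,\qquad\mathcal D\phi=-\langle Hx,\nabla\phi\rangle,\qquad\mathcal N\phi=\tfrac12\operatorname{Tr}(\Sigma\nabla^2\phi).$$
One SGD step changes a smooth function $\phi$ by about $\eta\mathcal D\phi+\eta^2\mathcal N\phi$ on average.

**Lemma 4.** *Let $\tilde H\succeq H$ be symmetric and commute with $H$, and put $Q(a)=\frac12He^{-2a\tilde H}$. Let $k$ be continuous on $[0,b]$, with*
$$0<k(a)\le\operatorname{Tr}(\Sigma Q(a))-2\|Q(a)^{1/2}\Sigma Q(a)^{1/2}\|,\tag{4}$$
*and put $\Gamma=\mathcal C(k\mathbf 1_{[0,b]})$. There is a smooth function $V$ on $\mathbb R^d\setminus\{0\}$ such that $V(cx)=V(x)+2\log c$ for $c>0$, $V\le\log\ell$, $\mathcal NV>0$, and*
$$\eta\,\mathcal DV+\eta^2\,\mathcal NV\ge-\ell/\Gamma\qquad\text{for every }\eta\ge0.\tag{5}$$

**Proof.** The function $\gamma\mapsto\gamma\int_0^bk(a)e^{a/\gamma}da$ diverges at $0$ and at $\infty$. Let $\gamma$ be a minimizer, and set
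$$z=\Gamma/\gamma,\qquad\pi(a)=k(a)e^{a/\gamma}/z,\qquad P(a)=\int_a^b\pi.$$
All integrals below are over $[0,b]$. The function $\pi$ is a probability density, and the first-order condition for $\gamma$ reads $\int a\pi=\gamma$. Hence
$$\int P=\gamma,\qquad\int\pi\log\frac k\pi=\log z-1,\qquad\int\pi\log P=\int_0^1\log u\,du=-1.\tag{6}$$
Let $r_a(x)=x^TQ(a)x$ and define
$$V(x)=\frac1\gamma\int P(a)\log r_a(x)\,da.$$
The scaling property follows from (6), and $V\le\log\ell$ because $r_a\le r_0=\ell$.

Since $\tilde H\succeq H$, we have $\mathcal Dr_a\ge\partial_ar_a$. Integration by parts then gives
$$\gamma\,\mathcal DV\ge\int P\,\partial_a\log r_a=-\log\ell+\int\pi\log r_a.$$
By (4),
$$\mathcal N\log r_a=\frac{\operatorname{Tr}(\Sigma Q(a))}{r_a}-\frac{2x^TQ(a)\Sigma Q(a)x}{r_a^2}\ge\frac{k(a)}{r_a},$$
so $\mathcal NV>0$. For $\eta>0$, the inequality $y\ge1+\log y$ and (6) yield
$$
\begin{aligned}
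\gamma(\mathcal DV+\eta\mathcal NV)&\ge-\log\ell+\int\pi\Big(\log r_a+\frac{\eta Pk}{\pi r_a}\Big)\\
&\ge-\log\ell+\int\pi\Big(1+\log\frac{\eta Pk}{\pi}\Big)=\log\frac{\eta z}{\ell}-1.
\end{aligned}
$$
Multiply by $\eta/\gamma$ and put $u=\eta z/\ell$. The right side becomes $(\ell/\Gamma)(u\log u-u)$, which is at least $-\ell/\Gamma$. ∎

Whatever the learning rate, lowering $V$ by one unit thus costs at least $\Gamma$ in cumulative risk. Reaching a risk of order $1/T$ requires lowering $V$ by $\log T$.

The next result compares the lower bound with $C^*$.

**Corollary 5.** *Let $n$ be as in part 3 of Theorem 3, and $\omega=\sum_{i\le n}v_i\big/\sum_{i>n}v_i$. Under the conditions of that theorem,*
$$\underline R\ \ge\ \frac{\lambda_1}{\lambda_{n+1}}\,(1+\sqrt\omega)^{-3}\,C^*.$$
*The proof is in Appendix C.*

Suppose that $d\to\infty$ while the eigenvalues of $H$ and $\Sigma$ stay in a compact subset of $(0,\infty)$. Then $n$ can be kept fixed and $\omega=O(1/d)$. If there is no isolated flat direction, in the sense that $\lambda_{n+1}/\lambda_1\to1$, the bound is $(1-o(1))C^*$.

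Without feedback the correction disappears in every dimension.

**Corollary 6.** *Let Assumptions 3.1 and 3.2 hold at a global minimizer. Consider a predetermined rule with $\sum\eta_t=\infty$, $\eta_t=O(t^{-\alpha})$ for some $\alpha>1/2$, and $\theta_t\to\theta^*$ almost surely. For every $d\ge1$,*
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge C^*,\qquad\limsup_{t\to\infty}\ t\,\mathbb E\big[F(\theta_t)-F(\theta^*)\big]\ge C^*.$$
*The proof is in Appendix C.*

For quadratic $F$ with constant noise covariance, Chung's (1954) lemma shows that $\gamma^*/t$ gives equality in both statements. Within this class, step decay, cycles and warm restarts cannot improve on it.

Finally, $C^*$ can be reached without knowing the problem.

**Theorem 7.** *Let Assumptions 3.1 and 3.2 hold, with the moment bounds uniform on $\mathbb R^d$. Let $F$ be strongly convex with Lipschitz gradient, and let $\nabla^2F$ be Lipschitz near $\theta^*$. Then SplitRM almost surely satisfies $\gamma_j\to\gamma^*$, is admissible, and has $\limsup R_T/\log T\le C^*$. The proof is in Appendix D.*

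## 4 Examples

### 4.1 Isotropic Objective

Let $F(\theta)=\frac12\|\theta-\theta^*\|^2$, with $N(0,I)$ errors and $d\ge3$. Here $C^*=d/2$ and $\rho=d$, so Theorem 3 gives the lower bound $(d-2)/2$. This bound is attained.

**Proposition 8.** *In this model, let $\theta_1\ne\theta^*$ and $\eta_t=\min\{\|\nabla F(\theta_t)\|^2/(d-2),\ \bar\eta\}$, where $\bar\eta>0$ is a small enough constant. Then $\theta_t\to\theta^*$ and $R_T/\log T\to(d-2)/2$ almost surely. The proof is in Appendix E.*

This rule resembles the greedy rate of Schaul et al. (2013), with $d-2$ in place of $d$. It shows that the principle behind SplitSGD is right on this problem: an optimal learning rate is proportional to the ratio of signal to noise. Yet even exact knowledge of that ratio saves only a fraction $2/d$ of the risk.

### 4.2 Least Squares

In well-specified least squares we have $\Sigma=\sigma^2H$, and iterate averaging has the constant $\sigma^2d/2$ (Polyak and Juditsky, 1992). Each term of (1) is at least $\gamma v_i/4$, so $C^*\ge\operatorname{Tr}\Sigma/(8\lambda_1)$.

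Suppose that $d\ge6$, that half the eigenvalues of $H$ equal $1$, and that the others equal $\kappa$. Then $\rho\ge d/2$. By Theorem 3, admissible runs of any dynamic rule are worse than averaging by a factor of at least
$$\Big(1-\frac4d\Big)\frac{\kappa+1}{8}.$$

### 4.3 Power-Law Spectra

Theorem 3 describes runs that are long compared with the condition number. For the opposite regime, consider infinitely many coordinates, with $\theta^*=0$ and
$$F(\theta)=\frac12\sum_{i\ge1}i^{-p}\theta_i^2,\qquad\theta_{1,i}^2=i^{\,p-1-sp},\qquad p>1,\ s>0.$$
The errors are independent $N(0,i^{-p})$ across coordinates.

**Theorem 9.** *There is $c=c(p,s)>0$ such that every single-thread dynamic rule with $\eta_t\le1/2$ satisfies*
$$\mathbb ER_T\ge c\,T^{1/(1+s)}\qquad\text{for all }T\ge1.$$
*If $s\le2-1/p$, the schedule $\eta_t=\frac12t^{-s/(1+s)}$ attains this order. The proof is in Appendix F.*

In particular, no such rule has expected excess risk $o(t^{-s/(1+s)})$. In the corresponding kernel regression model, a schedule tuned to a known horizon $T$ ends at the polynomially smaller risk $T^{-\min\{s,\ sp/(sp+1)\}}$ (Li et al., 2026).

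## 5 Conclusion and Future Work

For a scalar learning rate and an unknown horizon, feedback is worth at most two effective dimensions. In the high-dimensional regime of Corollary 5, the optimal constant is that of tuned Robbins–Monro, and splitting finds it automatically.

Several cases remain outside our results. We have not determined the best dynamic constant when a few directions dominate the noise or are much flatter than the rest. We do not treat the final risk at a known horizon, or learning rates that depend on the current sample. The layerwise rules suggested by Sordello et al. (2019) are a natural next case. Their gains need not commute with $H$, so Lemma 4 does not apply to them.

## A Lemmas

We write $x_t=\theta_t-\theta^*$, $g_t=g(\tilde\theta_t,Z_{t+1})$, $S_t=\sum_{u<t}\ell(x_u)$ and $A_t=\sum_{u<t}\eta_u$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t$. Positive constants $c,C$ may change from line to line.

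We use three standard facts (Williams, 1991, Chapters 11–12).

- A nonnegative supermartingale converges almost surely.
- For events $E_{t+1}\in\mathcal F_{t+1}$, almost surely infinitely many occur exactly when $\sum_t\mathbb P_t(E_{t+1})=\infty$. This is the *conditional Borel–Cantelli lemma*.
- A square-integrable martingale with predictable variation $W_T$ is almost surely $O(1)+o(W_T)$. This is the *martingale strong law*.

Put $h_t=\eta_t/\|x_t\|$ and $B_t=\{\|x_{t+1}-x_t\|\le\|x_t\|/2\}$. Call a time $t$ *$\delta$-regular* if
$$0<\|x_t\|\le\delta,\qquad h_t\le\delta,\qquad\|\tilde\theta_t-\theta_t\|\le\delta\|x_t\|.$$
At such a time, for $\delta$ small, Markov's inequality gives
$$\mathbb P_t(B_t^c)\le C_jh_t^j\qquad\text{for every }j.\tag{7}$$

**Lemma 10.** *Let $U$ be positive, smooth and homogeneous on $\mathbb R^d\setminus\{0\}$. For every $\varepsilon>0$ there is $\delta>0$ such that, at $\delta$-regular times,*
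$$\mathbb E_t[U(x_{t+1})\mathbf 1_{B_t}]\le(U+\eta_t\mathcal DU+\eta_t^2\mathcal NU)(x_t)+\varepsilon\,U(x_t)(\eta_t+h_t^2).$$

**Proof.** By homogeneity, the derivatives of order $j\le3$ are bounded by $CU(x)/\|x\|^j$. Let
$$\mathcal T=U-\eta_t\langle\nabla U,g_t\rangle+\tfrac12\eta_t^2\,g_t^T\nabla^2U\,g_t,$$
with $U$ and its derivatives evaluated at $x_t$. On $B_t$, Taylor's theorem gives $|U(x_{t+1})-\mathcal T|\le CU(x_t)h_t^3\|g_t\|^3$. On $B_t^c$ we have $h_t\|g_t\|>1/2$, so $|\mathcal T|$ obeys the same bound. Hence
$$\mathbb E_t[U(x_{t+1})\mathbf 1_{B_t}]\le\mathbb E_t\mathcal T+CU(x_t)h_t^3.$$
As $\delta\to0$, we have uniformly $\mathbb E_tg_t=Hx_t+o(\|x_t\|)$ and $\mathbb E_tg_tg_t^T=\Sigma+o(1)$. Substituting these into $\mathbb E_t\mathcal T$ proves the claim. ∎

The next lemma says that an admissible run does not keep coming within a few steps of $\theta^*$.

**Lemma 11.** *Let $d\ge3$ and $\delta>0$. Almost surely on the event that the run is admissible, every large $t$ is $\delta$-regular and $B_t$ occurs.*

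**Proof.** We may shrink $\delta$. By decreasing $\alpha$ slightly and taking a countable union, we may also fix $\alpha\in(\max\{1/2,2/d\},1)$ and work on the event that $\sum\eta_t=\infty$ and all large $t$ are *tame*, meaning that
$$\|x_t\|\le\delta,\qquad\eta_t+\|\tilde\theta_t-\theta_t\|\le t^{-\alpha}.$$
Choose $0<q<\min\{1,(d-2)/2\}$ with $\alpha(1+q)>1$. Then choose $1/2<\beta_0<\beta<\alpha$ with $2q\beta+\alpha(1-q)>1$.

*Step 1: $\|x_t\|\ge t^{-\beta_0}$ infinitely often.* Fix $\nu\in(1,2\beta_0)$. Let $I_t$ be the indicator that $t$ is tame and $\|x_t\|<t^{-\beta_0}$. Put
$$X_t=I_t\,t^\nu(\|x_{t+1}\|^2-\|x_t\|^2),\qquad W_T=\sum_{t\le T}I_t\,t^\nu\eta_t^2,$$
where all sums start from a large fixed time. When $I_t=1$, the increment $-2\eta_t\langle x_t,g_t\rangle+\eta_t^2\|g_t\|^2$ has conditional mean at least
$$c\eta_t^2-C\eta_tt^{-2\beta_0}\ge\tfrac c2\eta_t^2-Ct^{-4\beta_0},$$
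and conditional variance at most $C\eta_t^2t^{-2\beta_0}$. The conditional means of the $X_t$ therefore sum to at least $cW_T-C$, and their conditional variances to at most $CW_T$. By the martingale strong law, $\sum_{t\le T}X_t\to\infty$ on $\{W_\infty=\infty\}$.

Suppose that $I_t=1$ for all large $t$. Then $X_t\le(t+1)^\nu\|x_{t+1}\|^2-t^\nu\|x_t\|^2$, so the partial sums of $X_t$ are bounded above. Thus $\sum t^\nu\eta_t^2<\infty$. Cauchy–Schwarz gives $\sum\eta_t<\infty$, a contradiction.

*Step 2: $\|x_t\|\ge t^{-\beta}$ for all large $t$.* Let $U_0(x)=(x^T\Sigma^{-1}x)^{-q}$. Then
$$|\mathcal DU_0|\le CU_0,\qquad\mathcal NU_0=-q(d-2-2q)\frac{U_0}{x^T\Sigma^{-1}x}.$$
For small $\delta$, Lemma 10 gives, at $\delta$-regular times,
$$\mathbb E_t[U_0(x_{t+1})\mathbf 1_{B_t}]\le U_0(x_t)(1+C\eta_t-ch_t^2)\le U_0(x_t)+C\eta_t^{1-q}.\tag{8}$$
The last step holds because $C\eta_t>ch_t^2$ forces $\|x_t\|^2\ge c\eta_t/C$.

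For large $n$, let $\sigma$ be the first $t\ge n$ with $\|x_t\|\ge t^{-\beta_0}$. Start the process $Y_t=t^{-2q\beta}U_0(x_t)$ at $\sigma$. Stop it when $t$ is not tame or $\|x_t\|<t^{-\beta}$, and send it to zero if some $B_t$ fails before then. Until it stops, all times are $\delta$-regular and $h_t\le t^{\beta-\alpha}$.

We have $Y_\sigma\le Cn^{-2q(\beta-\beta_0)}$. By (8), the conditional increments of $Y$ are at most $Ct^{-2q\beta-\alpha(1-q)}$. By (7), $B_t$ fails with conditional probability at most $Ct^{-2}$. If the process stops with $\|x_t\|<t^{-\beta}$ and no failure, then $Y_t\ge c$. By Markov's inequality, the probability that $\sigma<\infty$, all $t\ge n$ are tame, and $\|x_t\|<t^{-\beta}$ for some $t>\sigma$ is at most
$$Cn^{-2q(\beta-\beta_0)}+C\sum_{t\ge n}\big(t^{-2q\beta-\alpha(1-q)}+t^{-2}\big).$$
This tends to zero as $n\to\infty$. Together with Step 1, it proves Step 2.

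It follows that every large $t$ is $\delta$-regular, with $h_t\le t^{\beta-\alpha}$. By (7) and conditional Borel–Cantelli, $B_t$ occurs for all large $t$. ∎

**Lemma 12.** *For $b\ge1$, let $J_b$ be continuous on $(0,\infty)$ and diverge at both ends. Suppose that $J_b$ increases to $J_\infty$ as $b\to\infty$, with $\inf J_\infty<\infty$. If $b_j\to\infty$ and $\limsup J_{b_j}(\gamma_j)\le c<\infty$, then $(\gamma_j)$ is relatively compact in $(0,\infty)$ and its limit points satisfy $J_\infty(\gamma)\le c$. In particular, $\inf J_b\to\inf J_\infty$.*

**Proof.** For each fixed $b$ we have $\limsup_jJ_b(\gamma_j)\le c$. This gives compactness, and $J_b(\gamma)\le c$ at every limit point. Let $b\to\infty$. For the last claim, take $\gamma_j$ to minimize $J_{b_j}$. ∎

## B Proof of Theorem 3

We first show that $\underline R\ge\Gamma$ in the setting of Lemma 4. Note that (4) forces $d\ge3$.

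**A supermartingale inequality.** Fix $\varepsilon\in(0,1/4)$ and put $\Gamma'=(1-3\varepsilon)\Gamma$. By scaling, $\mathcal NV\ge c/\|x\|^2$ and $\|\nabla V\|^2\le C/\|x\|^2$. We can therefore choose $q\in(0,1/4]$ with $\frac q2\nabla V^T\Sigma\nabla V\le\varepsilon\mathcal NV$.

The function $U=e^{-qV}$ is homogeneous of degree $-2q$ and satisfies
$$U\ge\ell^{-q},\qquad\mathcal DU=-qU\,\mathcal DV,\qquad\mathcal NU\le-(1-\varepsilon)qU\,\mathcal NV<0.$$
Applying (5) with $(1-2\varepsilon)\eta$ in place of $\eta$, we obtain
$$\eta\mathcal DU+\eta^2\mathcal NU\le qU\Big(\frac{\ell}{(1-2\varepsilon)\Gamma}-\varepsilon\eta^2\mathcal NV\Big).$$
Since $\eta_t=\|x_t\|h_t\le\|x_t\|^2+h_t^2$, the error term of Lemma 10 can be absorbed. For small $\delta$ this gives, at $\delta$-regular times,
$$\mathbb E_t[U(x_{t+1})\mathbf 1_{B_t}]\le U(x_t)\Big(1+\frac{q\,\ell(x_t)}{\Gamma'}-ch_t^2\Big).\tag{9}$$

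**Admissible runs.** Fix $t_0$. On $\{x_{t_0}\ne0\}$, inequality (9) shows that
$$\frac{U(x_t)}{U(x_{t_0})}\,e^{-q(S_t-S_{t_0})/\Gamma'}\prod_{u=t_0}^{t-1}\mathbf 1\{u\text{ is $\delta$-regular and }B_u\text{ occurs}\}\tag{10}$$
is a nonnegative supermartingale. It is therefore almost surely bounded. On an admissible run, Lemma 11 provides a $t_0$ for which the product always equals one. Since $U\ge\ell^{-q}$, there is a random $\zeta>0$ such that
$$\ell(x_t)\ge\zeta e^{-S_t/\Gamma'}\qquad\text{for all }t\ge t_0.$$
It follows that
$$e^{S_{t+1}/\Gamma'}-e^{S_t/\Gamma'}\ge e^{S_t/\Gamma'}\ell(x_t)/\Gamma'\ge\zeta/\Gamma',$$
and so $S_T\ge\Gamma'\log T-O(1)$. Because $x_t\to0$, we have $F(\theta_t)-F(\theta^*)=(1+o(1))\ell(x_t)$. Hence $\underline R\ge\Gamma'$, and we let $\varepsilon\to0$.

**Gaussian errors.** Here $x_t\neq0$ for all $t$ almost surely. Also $\mathbb P_t(\|g_t\|\ge c)\ge1/2$, so conditional Borel–Cantelli shows that $\eta_t\to0$ on $\{x_t\to0\}$. It is enough to find $\delta'>0$ such that
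$$\mathbb E_tU(x_{t+1})\le U(x_t)\big(1+q\,\ell(x_t)/\Gamma'\big)\quad\text{whenever }\|x_t\|\le\delta'\text{ and }\eta_t\le\delta'.\tag{11}$$
The previous argument then applies, with this condition as the indicator in (10).

Write $x_{t+1}=y-\eta_t\xi$, where $\xi\sim N(0,\Sigma)$ and $\|y-x_t\|\le C\eta_t\|x_t\|$. We use the following fact. If $\phi>0$ is smooth with $\mathcal N\phi\le0$ away from the origin, then $u\mapsto\mathbb E\phi(y-u\xi)$ is nonincreasing for $u\geq0$. Indeed, Brownian motion does not hit the origin, so Itô's formula gives a positive local supermartingale.

Suppose first that $h_t\le\delta$. The function $U^2$ is comparable to $(x^T\Sigma^{-1}x)^{-2q}$, to which the fact applies because $4q\le d-2$. Hence $\mathbb E_tU(x_{t+1})^2\le CU(x_t)^2$. Cauchy–Schwarz and (7) give
$$\mathbb E_t[U(x_{t+1})\mathbf 1_{B_t^c}]\le CU(x_t)h_t^3.$$
Adding this to (9) proves (11), provided $\delta$ is small. The same expansion for a step of pure noise gives
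$$\mathbb EU(y-u\|y\|\xi)\le(1-cu^2)U(y)\qquad\text{for }u\le\delta.$$

Now suppose that $h_t>\delta$, so that $\eta_t\ge\delta\|y\|/2$. The fact applied to $U$, followed by the last display, gives
$$\mathbb E_tU(x_{t+1})\le(1-c\delta^2/4)\,U(y)\le(1-c\delta^2/4)(1+C\eta_t)\,U(x_t).$$
This is at most $U(x_t)$ when $\delta'$ is small, which proves (11).

**The three bounds.** For part 1, take $\tilde H=H$ and $k=K-2m$. For part 2, take $\tilde H=H$ and $k=(1-2/\rho)K$, and let $b\to\infty$ using Lemma 12.

For part 3, let $\tilde H$ have the eigenvectors of $H$ and the eigenvalues $\max\{\lambda_i,\lambda_n\}$. Then
$$\operatorname{Tr}(\Sigma Q(a))=K_n(a)+\tfrac12e^{-2\lambda_na}\sum_{i\le n}\lambda_iv_i,$$
$$\|Q(a)^{1/2}\Sigma Q(a)^{1/2}\|\le\tfrac12e^{-2\lambda_na}\|H^{1/2}\Sigma H^{1/2}\|.$$
So (4) holds with $k=K_n$, and we again let $b\to\infty$. ∎

## C Proofs of Proposition 2 and Corollaries 5 and 6

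**Proposition 2.** Let $G=\frac12H(2\gamma H-I)^{-1}\succ0$, so that $J(\gamma)=\gamma^2\operatorname{Tr}(G\Sigma)$. The process $Y_t=(t-1)x_t^TGx_t\ge0$ has increments
$$Y_{t+1}-Y_t=x_t^TGx_t-2t\eta_t\,x_t^TGg_t+t\eta_t^2\,g_t^TGg_t.$$
Multiply them by the indicator of $\{\|x_t\|\le\delta,\ t\eta_t\le2\gamma\}$. On the given event, this changes only finitely many terms. There, the conditional mean of the increment is
$$-(1+o(1))\,\ell(x_t)+\frac{J(\gamma)+o(1)}{t},$$
and its conditional variance is $O(\ell(x_t)+t^{-2})$. The martingale strong law gives
$$0\le Y_T\le-S_T+o(S_T)+(J(\gamma)+o(1))\log T+O(1).$$
The claim follows because $F(\theta_t)-F(\theta^*)=(1+o(1))\ell(x_t)$. ∎

**Corollary 5.** Let $\gamma_0>1/(2\lambda_{n+1})$ attain $C_n^*$. Put $\varrho=(1+\sqrt\omega)\lambda_{n+1}/\lambda_1$ and $\gamma=\varrho\gamma_0$. The $i$th term of $J(\gamma)$ is $\gamma\lambda_iv_i/(2(2\lambda_i-1/\gamma))$. Since $\gamma\ge\gamma_0$, the terms with $i>n$ sum to at most $\varrho C_n^*$.

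For $i\le n$ we have $1/\gamma\le2\lambda_i/(1+\sqrt\omega)$, so the $i$th term is at most $\gamma v_i(1+\sqrt\omega)/(4\sqrt\omega)$. As $C_n^*\ge\gamma_0\sum_{i>n}v_i/4$, these terms sum to at most $\varrho(\sqrt\omega+\omega)C_n^*$. Therefore
$$C^*\le\varrho\,(1+\sqrt\omega+\omega)\,C_n^*\le\frac{\lambda_{n+1}}{\lambda_1}(1+\sqrt\omega)^3\,C_n^*.$$
Part 3 of Theorem 3 completes the proof. ∎

**Corollary 6.** Take $r\ge4$ independent copies of the run. Because the schedule is predetermined, together they form one admissible run for the objective $\sum_{j\le r}F(\theta^{(j)})$ on $\mathbb R^{rd}$. This problem has kernel $rK$ and the same $m$, so its tuned constant is $rC^*$ and its $\rho$ is at least $r$.

Part 2 of Theorem 3 and Fatou's lemma give $r\liminf\mathbb ER_T/\log T\ge(r-2)C^*$. Letting $r\to\infty$ proves the first claim. The same argument applies with finitely many initial terms removed from $R_T$, and the second claim follows by comparison with the harmonic series. ∎

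## D Proof of Theorem 7

Let $\mu$ and $L$ be the constants of strong convexity and smoothness. Let $b_j$ be the value of $b$ in the $j$th diagnostic.

**The main thread.** In epoch $j$ we have $1/b_j\le\gamma_j\le b_j$. For large $j$, therefore,
$$\mathbb E_t\|x_{t+1}\|^2\le\Big(1-\frac{\mu}{b_jt}\Big)\|x_t\|^2+\frac{Cb_j^2}{t^2}.$$
So $u_j=\mathbb E\|x_{2^{j-1}}\|^2$ satisfies $u_{j+1}\le2^{-\mu/b_j}u_j+Cb_j^22^{-j}$, and it decays faster than every power of $j$. By Borel–Cantelli, $\|x_{2^{j-1}}\|\le j^{-2}$ for all large $j$. Adding to $\|x_t\|^2$ the tail sum of the terms $Cb_j^2/t^2$ gives a nonnegative supermartingale. Thus $\|x_t\|^2$ converges, and its limit must be zero.

**One diagnostic.** Condition on a starting point with $\|\theta-\theta^*\|\le1/n$, where $n$ is large. Let $y_k$ be a thread minus $\theta^*$, for $k\le b/h$. Burkholder's inequality and Gronwall's lemma give
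$$\|y_k\|_{L^4}\le Ce^{Lb}\big(n^{-1}+\sqrt{hb}\big)=n^{-1+o(1)}.$$
The assumptions imply $\|\nabla F(\theta^*+y)-Hy\|\le C\|y\|^2$ for all $y$. Unrolling the recursion,
$$\|y_k-(I-hH)^ky_0\|_{L^2}\le Cb\max_{k'\le k}\|y_{k'}\|_{L^4}^2+C\sqrt{hb}\le n^{-2+o(1)}.$$
Also $(I-hH)^{\lfloor a/h\rfloor}=e^{-aH}+O(hb)$. Hence $\|D_i(a)-e^{-aH}\xi_i\|_{L^2}\le n^{-1+o(1)}$, uniformly in $a\le b$.

The $n^2$ variables $\|e^{-aH}\xi_i\|^2$ are independent, with bounded variance and mean $N_\theta(a)=\operatorname{Tr}(\Sigma(\theta)e^{-2aH})$. So $\mathbb E|\hat N(a)-N_\theta(a)|\le n^{-1+o(1)}$. Let $J_{b,\theta}$ be defined like $\hat J$, with $N_\theta$ in place of $\hat N$. Since $be^{b^2}=n^{o(1)}$,
$$\mathbb E\sup_{\gamma\in[1/b,b]}|\hat J(\gamma)-J_{b,\theta}(\gamma)|\le n^{-1+o(1)}.$$

**Conclusion.** With $n=j^2$ these bounds are summable, so the supremum tends to zero almost surely. Since $\Sigma(\theta)\to\Sigma\succ0$, we also have $J_{b,\theta}=(1+o(1))J_{b,\theta^*}$ uniformly.

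By (3), $J_{b,\theta^*}$ increases to $J$, which we set to $+\infty$ for $\gamma\le1/(2\lambda_1)$. Comparing $\gamma_j$ with $\gamma^*$ gives $\limsup J_{b_j,\theta^*}(\gamma_j)\le C^*$. Lemma 12 and the uniqueness of $\gamma^*$ then give $\gamma_j\to\gamma^*$. The run is therefore admissible, and Proposition 2 applies. ∎

## E Proof of Proposition 8

Almost surely $x_t\ne0$ for all $t$. We have $(d-2)h_t^2\le\eta_t$, with equality when the cap $\bar\eta$ is inactive.

Let $e$ be a unit vector and $\xi\sim N(0,I)$. As $u\to0$, the variable $\log\|e-u\xi\|^2$ has mean $(d-2)u^2+O(u^3)$ and second moment $O(u^2)$. To see this, apply Taylor's theorem on $\{u\|\xi\|\le1/2\}$ and Cauchy–Schwarz on the complement. The complement has probability $O(u^6)$, and the fourth moment of the logarithm is bounded because $\mathbb E\|e-u\xi\|^{-1}\le1$.

Apply this with $u=h_t/(1-\eta_t)$. The increment of $\log\|x_t\|^2$ then has conditional variance $O(\eta_t)$ and conditional mean
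$$-2\eta_t+(d-2)h_t^2+O(\eta_t^{3/2}).$$
For small $\bar\eta$, this mean lies in $[-3\eta_t,-\eta_t/2]$.

If $A_\infty$ were finite, $\log\|x_t\|^2$ would converge. Then $\eta_t$ would stay bounded below, a contradiction. So $A_\infty=\infty$, and the martingale strong law gives $x_t\to0$. The cap is then eventually inactive, and $\log\|x_t\|^2=-(1+o(1))A_t$.

Thus $\eta_t=e^{-(1+o(1))A_t}$. For each $\varepsilon\in(0,1)$ the sequence $e^{(1-\varepsilon)A_t}$ has bounded increments, so $A_T\le(1+o(1))\log T$. Finally,
$$R_T=\frac{d-2}{2}A_{T+1}+O(1).$$
This gives the upper bound, and Theorem 3 gives the lower bound. ∎

## F Proof of Theorem 9

**A large total learning rate is costly.** For $y\in\mathbb R^3\setminus\{0\}$ and $\xi\sim N(0,I_3)$, let $\varphi(u)=\mathbb E\log\|y+\sqrt u\,\xi\|^2$. The heat equation and Jensen's inequality give
$$\varphi'(u)=\mathbb E\|y+\sqrt u\,\xi\|^{-2}\ge e^{-\varphi(u)},$$
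so $\varphi(u)\ge\log(\|y\|^2+u)$.

Apply this to $r_t=\sum_{i\le3}i^p\theta_{t,i}^2$, which is at most $CF(\theta_t)$. Since $1-\eta\ge e^{-2\eta}$ on $[0,1/2]$,
$$\mathbb E_t\log r_{t+1}-\log r_t\ge-4\eta_t+\log(1+\eta_t^2/r_t)\ge\eta_t-500\,r_t.$$
The last step is clear if $r_t\ge\eta_t/100$. Otherwise it follows from $\log(1+100\eta)\ge5\eta$ on $[0,1/2]$. Summing, and using $\log r_T\le r_T$, we get
$$\mathbb EA_T\le C(1+\mathbb ER_T).\tag{12}$$

**A small total learning rate is costly.** Let $A=1+4\,\mathbb EA_T$ and $n=\lceil\max\{A^{1/p},\ 3\cdot2^pe^4\}\rceil$. For $n<i\le2n$, put
$$\Pi_{t,i}=\prod_{u<t}(1-\eta_ui^{-p}),\qquad y_{t,i}=\theta_{t,i}/\Pi_{t,i}.$$
Stop the vector $y_t\in\mathbb R^n$ just before the first step with $A_{t+1}>A$. This is a stopping time, and until then $e^{-2}\le\Pi_{t,i}\le1$.

The increments of $y_t$ are conditionally centered Gaussian. Their covariance is diagonal, with entries within a factor $2^pe^4$ of each other. Its trace is therefore at least three times its norm. For such a covariance $\|y\|^{-1}$ is superharmonic, so $\|y_t\|^{-1}$ is a supermartingale.

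By the maximal inequality, $\inf_t\|y_t\|\ge\|y_1\|/4$ with probability at least $3/4$. By Markov's inequality, $A_T\le A$ with probability at least $3/4$. When both hold,
$$F(\theta_t)\ge c\,n^{-p}\|y_1\|^2\ge cA^{-s}\qquad\text{for all }t\le T.$$
With (12), this gives $\mathbb ER_T\ge cT(1+\mathbb ER_T)^{-s}$. Since $R_T\ge F(\theta_1)>0$, the lower bound follows.

**The upper bound.** For $\eta_t=\frac12t^{-s/(1+s)}$ we have $1+A_t\asymp t\eta_t$ and $\eta_t\asymp(1+A_t)^{-s}$. Unrolling each coordinate and summing over coordinates gives
$$\mathbb EF(\theta_t)\le C(1+A_t)^{-s}+C\sum_{u<t}\eta_u^2\,(1+A_t-A_{u+1})^{-2+1/p}.$$
The terms with $u\ge t/2$ sum to $O(\eta_t)$, because $2-1/p>1$. The others sum to at most
$$C(1+A_t)^{-2+1/p}\,(1+t\eta_t^2\log t),$$
which is also $O(\eta_t)$ when $s\le2-1/p$. Hence $\mathbb ER_T=O(A_{T+1})=O(T^{1/(1+s)})$. ∎
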